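# The complexity of utility-based shortfall risk portfolio optimization on rolling windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolios that minimize utility-based shortfall risk (UBSR) are commonly recomputed every day from the $m$ most recent returns of $n$ assets. We study how the amortized daily cost must depend on $m$, for long-only portfolios and bounded returns. Costs are stated up to factors polynomial in $n$ and $\log(m/\epsilon)$. For every convex loss function and every return sequence, a randomized online algorithm maintains an $\epsilon$-optimal portfolio at cost $\min\{m,\,1+1/(m\epsilon^2)\}$ per day. At the statistical accuracy $\epsilon=m^{-1/2}$, the cost is therefore polylogarithmic in the window length. If the Orthogonal Vectors hypothesis holds and the return bound is a large enough constant, the exponent of $m$ is optimal at every inverse-polynomial accuracy for the losses $x_+^\eta/\eta$, $\eta\ge1$. For analytic losses, such as the exponential loss, every inverse-polynomial accuracy costs only $m^\zeta$ per day, for any fixed $\zeta>0$. Under the same two conditions, no other piecewise analytic loss has this property. Finally, for integer $\eta\ge2$ and returns that do not concentrate near hyperplanes, the cost is polylogarithmic in both $m$ and $1/\epsilon$.

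## 1 Introduction

A risk measure is useful for portfolio selection only if it can be optimized. Value at Risk is not convex and disregards the size of tail losses. These defects led to coherent risk measures (Artzner et al., 1999), among which Conditional Value at Risk owes much of its popularity to a linear programming formulation (Rockafellar & Uryasev, 2000). The *utility-based shortfall risk* (UBSR) of Föllmer and Schied (2002) is a convex alternative in which a loss function expresses the investor's attitude toward tail events.

Computational work on UBSR treats one distribution at a time. Dunkel and Weber (2010) and Hu and Zhang (2018) estimate UBSR by root finding. Gupte et al. (2024) and Hegde et al. (2024) minimize it by stochastic gradient methods. Xiao, Li and Jiang (2025) solve the Sample Average Approximation (SAA) problem by the alternating direction method of multipliers (ADMM), with emphasis on the exponential loss and the piecewise polynomial losses $x_+^\eta/\eta$. They motivate SAA by rolling windows: markets change, so the problem is solved again each day on the latest $m$ observations.

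Consecutive windows share all but one observation, yet even one warm-started ADMM iteration reads all $m$ of them. Can this be avoided without assuming that the market is stationary? There are two elementary savings at accuracy $\epsilon$. One can keep a portfolio for about $\epsilon m$ days, and one can solve on a subsample of about $\epsilon^{-2}$ scenarios. At $\epsilon=m^{-1/2}$, the order of the sampling error, these still leave a cost of $m^{1/2}$ per day.

Results on dynamic optimization do not settle the question. Jiang et al. (2023) study least squares, which has exact sufficient statistics. Mavrothalassitis et al. (2024) use variance reduction for growing sums of smooth, strongly convex functions. Sliding-window coresets (Braverman et al., 2020) reduce storage, but the reduced problem must still be solved repeatedly. Conditional lower bounds are known for static learning problems (Backurs et al., 2017) and for linear programs under arbitrary updates (Bhattacharya et al., 2023). A rolling window is more restrictive, because every scenario stays for exactly $m$ days.

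In this paper, we answer the question for long-only portfolios and bounded returns. Our first algorithm applies to every convex loss. It uses dual solutions as control variates on a hierarchy of time scales. Over $m$ days, it solves static problems containing $O(m\log m+n\epsilon^{-2}\log^4m)$ scenarios in expected total. We then show that its exponent of $m$ is optimal for the losses $x_+^\eta/\eta$, under the Orthogonal Vectors (OV) hypothesis and for a large enough return bound. In particular, at accuracy $1/m$ no method saves a power of $m$ over solving each window from scratch. The exponential loss escapes this barrier, and among piecewise analytic losses it is exactly the analytic ones that escape at every inverse-polynomial accuracy. Table 1 summarizes the results.

**Table 1.** Amortized cost per day, up to factors polynomial in $n$ and $\log(m/\epsilon)$. Lower bounds assume the OV hypothesis and a large enough return bound.

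| Reference | Loss | Accuracy | Cost per day |
|---|---|---|---|
| Static solver run daily | convex | $\epsilon$ | $m$ |
| Elementary savings | convex | $\epsilon$ | $1+\min\{m,1/\epsilon,1/(m\epsilon^3)\}$ |
| Theorem 3.2 | convex | $\epsilon$ | $\min\{m,1+1/(m\epsilon^2)\}$ |
| Theorem 5.1 | $x_+^\eta/\eta$, $\eta\ge1$ | $m^{-a}$ | lower bound matching the exponent of Theorem 3.2 |
| Theorem 4.2 | analytic | $m^{-a}$ | $m^\zeta$, any fixed $\zeta>0$ |
| Theorem 5.2 | piecewise analytic, not analytic | $m^{-a}$, $a$ large | lower bound $m^{1-o(1)}$ |
| Theorem 4.3 ($\rho$-diffuse returns) | $x_+^\eta/\eta$, integer $\eta\ge2$ | $\epsilon$ | $\rho^3$ |

Several ingredients have precedents. Exploiting known deletion times and recursing over time intervals go back to Dobkin and Suri (1991) and Eppstein (1994). Linearizations serve as control variates in Johnson and Zhang (2013), and in nested form in Zhou et al. (2018). Those analyses bound the variance through smoothness, whereas ours uses a duality gap. Section 4 uses polynomial summaries, as in Huggins et al. (2017), and aggregates observations far from a kink, as in Portnoy and Koenker (1997).

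Section 2 collects preliminaries. Section 3 gives the algorithm for general losses, Section 4 the high-accuracy algorithms, and Section 5 the lower bounds.

**Notation.** We write $x_+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote large and small positive constants that may change between occurrences. They depend only on parameters declared fixed, never on $m\ge2$, $n$, $\epsilon$ or the returns. The same holds for the polynomials written $\mathrm{poly}(\cdot)$. We count arithmetic operations, comparisons, random draws, and evaluations of the loss and its one-sided derivatives at unit cost.

## 2 Preliminaries

In this section, we define UBSR on a window and recall the static solver and the hardness hypothesis.

### 2.1 Utility-Based Shortfall Risk

We fix a loss function $l$, a risk level $\lambda$ and a return bound $B$. The following assumptions hold throughout.

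**Assumption 1.** The function $l:\mathbb R\to\mathbb R$ is convex, nondecreasing and nonconstant, and $\inf l<\lambda$.

**Assumption 2.** The returns $\xi_1,\xi_2,\dots$ lie in $[-B,B]^n$. The weights lie in $\mathcal W=\{w\ge0:\sum_jw_j=1\}$.

There is a unique $z_0$ with $l(z_0)=\lambda$, and $l(z_0-1)<\lambda$. On day $\tau\ge m$, the window is $I_\tau=\{\tau-m+1,\dots,\tau\}$. For $x=(w,t)$, put
$$f_i(x)=l(-\xi_i^\top w-t)-\lambda,\qquad F_\tau=\sum_{i\in I_\tau}f_i,\qquad \mathrm{SR}_\tau(w)=\inf\{t:F_\tau(w,t)\le0\}.$$
The risk $\mathrm{SR}_\tau(w)$ is a root of $F_\tau(w,\cdot)$ and lies in $[-z_0-B,-z_0+B]$. We work on
$$\mathcal X=\mathcal W\times[-z_0-B-1,\,-z_0+B].$$
This set has $\ell_1$-diameter at most $C$. On it, each $f_i$ is convex and bounded by $C$. Its subgradient $f_i'$, formed with the right derivative of $l$, is bounded by $C$ in the maximum norm.

### 2.2 Preliminaries on the Ellipsoid Method

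**Lemma 2.1.** Let $\Psi$ be convex on $\mathcal X$, with a subgradient of maximum norm at most $G$ chosen at each point, and let $0<\delta\le G$. Each of the following tasks takes $\mathrm{poly}(n,\log(G/\delta))$ oracle calls and further operations.

(a) (Nemirovski et al., 2010.) Given values and subgradients, find points $x^j\in\mathcal X$ with subgradients $g^j$, and weights $\theta_j\ge0$ summing to one, such that $\sum_j\theta_j\langle g^j,x^j-x\rangle\le\delta$ for all $x\in\mathcal X$. In particular, the best $x^j$ is $\delta$-optimal, and
$$\sum_j\theta_j\big[\Psi(x^j)+\langle g^j,x-x^j\rangle\big]\ge\min\Psi-\delta\qquad(x\in\mathcal X).\tag{1}$$

(b) Suppose that at each $x\in\mathcal X$ an oracle returns either a hyperplane separating $x$ from all $\delta$-optimal points, or an affine function $A$ with $A\le\Psi+\delta$ on $\mathcal X$ and $A(x)\ge\Psi(x)-\delta$. Find a $3\delta$-optimal point, and find $\min\Psi$ within $2\delta$.

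*Proof of (b).* Run the ellipsoid method in the affine hull of $\mathcal X$. Cut with a violated constraint of $\mathcal X$, with the separating hyperplane, or with $\{y:A(y)\le A(x)\}$, and stop if $A$ is constant. The $\delta$-optimal set contains a homothetic copy of $\mathcal X$ of ratio $\delta/(CG)$. By volume, within the stated number of steps some $\delta$-optimal $y$ satisfies $A(y)\ge A(x)$. Then $A(x)\le\min\Psi+2\delta$. Return the query with the least $A(x)$, together with that value. ∎

### 2.3 Preliminaries on Orthogonal Vectors

An OV instance consists of two lists $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^d$. The task is to decide whether a vector of $\mathcal A$ is orthogonal to a vector of $\mathcal B$.

**OV hypothesis.** There is no $\zeta>0$ for which a bounded-error randomized algorithm solves OV in time $N^{2-\zeta}\mathrm{poly}(d)$.

On the word RAM, this follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). Our lower bounds are reductions, and we assume the hypothesis for the machine model in which the portfolio algorithm runs.

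## 3 Rolling Windows for UBSR

In this section, we formulate the rolling problem and solve it for an arbitrary convex loss.

### 3.1 Problem Formulation

Fix $\gamma\ge0$ and let $\mu_\tau$ be the mean return in the window. The problem of day $\tau$ is
$$V_\tau^*=\min_{w\in\mathcal W}V_\tau(w),\qquad V_\tau(w)=\mathrm{SR}_\tau(w)-\gamma\mu_\tau^\top w.\tag{2}$$
Up to scaling, this is the objective of Xiao et al. (2025). Their additional return constraint is discussed in Remark 3.3.

An *answer of accuracy $\epsilon$* is a portfolio $w$ and a number $\hat V$ with $V_\tau(w)\le V_\tau^*+\epsilon$ and $|\hat V-V_\tau^*|\le\epsilon$. An *online* algorithm answers before seeing $\xi_{\tau+1}$. Its *cost per day* is at most $U$ if, for every $T\ge m$, its first $T$ answers take at most $TU$ operations in expectation.

We use an exact penalty. Put $\kappa=(2B+1)/(\lambda-l(z_0-1))$ and
$$\phi_\tau(w,t)=m(t-\gamma\mu_\tau^\top w),\qquad \Psi_\tau=\phi_\tau+\kappa(F_\tau)_+,\qquad \Psi_\tau^*=\min_{\mathcal X}\Psi_\tau,\qquad\Gamma_\tau=\Psi_\tau-\Psi_\tau^*.$$
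Let $w_\tau$ solve (2), let $t_\tau=\mathrm{SR}_\tau(w_\tau)$, and put $x_\tau=(w_\tau,t_\tau)$ and $x_\tau^-=(w_\tau,t_\tau-1)$. Both points lie in $\mathcal X$.

**Lemma 3.1.** Let $x=(w,t)$ and $y$ belong to $\mathcal X$.

(a) $F_\tau(x)$ has the sign of $\mathrm{SR}_\tau(w)-t$, and
$$\frac m\kappa|\mathrm{SR}_\tau(w)-t|\le|F_\tau(x)|\le Cm|\mathrm{SR}_\tau(w)-t|.$$
Hence $\Psi_\tau(x)\ge mV_\tau(w)$, with equality at $t=\mathrm{SR}_\tau(w)$, and $\phi_\tau(x_\tau^-)=\Psi_\tau^*-m$.

(b) Both $|\Psi_\tau(x)-\Psi_{\tau'}(x)|$ and $|\Gamma_\tau(x)-\Gamma_{\tau'}(x)|$ are at most $C|\tau-\tau'|$.

(c) $\sum_{i\in I_\tau}\big[f_i(x)+f_i(y)-2f_i(\tfrac{x+y}2)\big]\le C\big(\Gamma_\tau(x)+\Gamma_\tau(y)\big)$.

*Proof.* At $t=-z_0+B+1$ we have $F_\tau(w,t)\le-m(\lambda-l(z_0-1))$. The chord of $F_\tau(w,\cdot)$ from its root to this point therefore has slope at most $-m/\kappa$. Convexity gives the sign and the lower bound in (a), and the Lipschitz property gives the upper bound.

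For (b), note that replacing one scenario changes $F_\tau$ and $\phi_\tau$ by at most $C$.

For (c), the minimax theorem gives $\nu\in[0,\kappa]$ with $\Psi_\tau^*\le\phi_\tau+\nu F_\tau\le\Psi_\tau$ on $\mathcal X$. At $x_\tau^-$ this yields $\nu F_\tau(x_\tau^-)\ge m$, so $\nu\ge c$. Apply the upper bound at $x$ and $y$ and the lower bound at their midpoint. ∎

By (a), a point with $\Gamma_\tau(x)\le\delta$ gives a portfolio that is $(\delta/m)$-optimal for (2).

### 3.2 Multilevel Sampling for UBSR Optimization

Let $K$ be the largest power of two not exceeding $m$. Divide the days into consecutive *root intervals* of length $K$, and halve these recursively. The *core* of an interval $D$ of length $k$ is $I_D=\bigcap_{\tau\in D}I_\tau$. It is known on the first day of $D$, and $|I_\tau\setminus I_D|=k-1$ for $\tau\in D$. If $D$ has a parent, then $I_D$ consists of the parent's core and $k$ further scenarios.

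We represent the core by a *summary*
$$S_D=P_D+\sum_{i\in I_D}\omega_if_i,\qquad\omega_i\ge0,$$
in which only scenarios of positive weight are stored. In this section, $P_D$ is affine. An interval *inherits* a copy of its parent's summary and adds its further core scenarios with weight one. A root starts with $P_D=0$ and all weights one. The *model* for a day $\tau\in D$ is
$$\hat F=S_D+\sum_{i\in I_\tau\setminus I_D}f_i,\qquad\hat\Psi=\phi_\tau+\kappa\hat F_+.$$

Put $J=\lceil\log_2m\rceil+1$, $u=C_1n\log m$ and $\Omega_k=c_1\delta^2/(kJ^2u)$, where $C_1$ is a large constant and $c_1$ a small one.

> **Algorithm 1: Multilevel sampling with dual control variates**
>
> **Input:** $\delta\in[1,m]$.
>
> On each day $\tau_0$, process the intervals $D$ of length $k>\delta/2$ that start on that day, longest first.
>
> 1. Form the inherited summary and its model $\hat\Psi$ for day $\tau_0$.
> 2. Apply Lemma 2.1(a) to $\hat\Psi$ with tolerance $\delta/4$, using the subgradient $\phi_{\tau_0}'+\kappa\mathbf 1_{\{\hat F>0\}}\hat F'$. Let $\hat x$ be the best point found.
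> 3. Keep the points $x^j$ with $\hat F(x^j)>0$ and normalize their weights to $\theta_j'$. If their total weight is zero, use $\hat x$ alone. Define
> $$(\mathcal Lf)(x)=\sum_j\theta_j'\big[f(x^j)+\langle f'(x^j),x-x^j\rangle\big].$$
> 4. Independently for each stored $i$ with $\omega_i<\Omega_k$, set $\omega_i'=\Omega_k$ with probability $\omega_i/\Omega_k$, and $\omega_i'=0$ otherwise. Add $(\omega_i-\omega_i')\mathcal Lf_i$ to $P_D$ and replace $\omega_i$ by $\omega_i'$.
>
> Each day, report the portfolio of the latest $\hat x$ and its value $\hat\Psi(\hat x)/m$.

Step 4 samples only the nonnegative remainders $f_i-\mathcal Lf_i$. Their weighted sum is controlled by the optimality gap, so it is $O(k)$ at every point that can become optimal during $D$. The number of stored scenarios can therefore be made proportional to $k$, and every time scale obeys the same cost bound.

**Theorem 3.2.** Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$. There is a randomized online algorithm with cost per day
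$$\min\Big\{m,\ 1+\frac1{m\epsilon^2}\Big\}\,\mathrm{poly}(n,\log(m/\epsilon)).$$
With probability at least $1-m^{-2}$, all its answers in a given root interval have accuracy $\epsilon$, even if returns depend on earlier answers. The static problems solved in that interval contain $O(m\log m+n\epsilon^{-2}\log^4m)$ scenarios in expected total.

*Proof.* Let $\delta=\epsilon m/C$ for a large $C$. If $\delta<1$, solve every window from scratch by Lemma 2.1(a); the bounds hold because $m^2=O(\epsilon^{-2})$. Otherwise, run Algorithm 1.

We prove by induction that, with high probability, the summary after Step 4 satisfies
$$\kappa\Big|S_D-\sum_{i\in I_D}f_i\Big|\le\frac j{4J}(\delta+\Gamma_\tau)\quad\text{on }\mathcal X,\text{ for all }\tau\in D.\tag{3}$$
Here $j\le J$ is the depth of $D$, and roots have depth one. Suppose the inherited summary satisfies (3) with $j-1$ in place of $j$. We drop the subscript $\tau_0$.

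*The model is accurate.* We have $|\hat\Psi-\Psi|\le(\delta+\Gamma)/4$, so $|\min\hat\Psi-\Psi^*|\le\delta/4$. Consequently,
$$\tfrac34\Gamma(\hat x)-\tfrac\delta4\le\hat\Psi(\hat x)-\Psi^*\le\tfrac\delta2.\tag{4}$$

*The remainders are small.* Let $\nu=\kappa\sum_{j:\hat F(x^j)>0}\theta_j\in[0,\kappa]$. Inequality (1) gives
$$\phi+\nu\mathcal L\hat F\ge\Psi^*-\delta/2\quad\text{on }\mathcal X.$$
At $x^-$ this implies $\nu\mathcal L\hat F(x^-)\ge m/2$. Since $\mathcal L\hat F(x^-)\le\hat F(x^-)\le Cm$, we obtain $\nu\ge c$.

Put $d_i=f_i-\mathcal Lf_i$, so that $0\le d_i\le C$ on $\mathcal X$. The operator $\mathcal L$ fixes affine functions, and therefore
$$\nu\sum_{i\in I_D}\omega_id_i\le\nu(\hat F-\mathcal L\hat F)\le\nu\hat F+\phi-\Psi^*+\tfrac\delta2\le\hat\Psi-\Psi^*+\tfrac\delta2\le2(\delta+\Gamma).\tag{5}$$

*Sampling preserves the invariant.* Step 4 changes the summary by $Y=\sum_i(\omega_i'-\omega_i)d_i$. Condition on the past and fix $x$. The terms of $Y(x)$ are independent, centered and bounded by $C\Omega_k$. By (5), their total variance is at most $C\Omega_k(\delta+\Gamma(x))$.

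Apply Bernstein's inequality, with failure probability $2e^{-u}$, at each point of an $\ell_1$-net of $\mathcal X$ of mesh $cm^{-3}$ and size $m^{O(n)}$. All weights are at most $m$, so $Y$ is $Cm^2$-Lipschitz, while $\Gamma$ is $Cm$-Lipschitz. Thus, except with probability $m^{-4}$,
$$|Y|\le C\sqrt{\Omega_ku(\delta+\Gamma)}+C\Omega_ku+\frac{\delta}{8\kappa J}\quad\text{on }\mathcal X.$$
Whatever the later returns are, Lemma 3.1(b) and $k>\delta/2$ give $\delta+\Gamma\le C(k/\delta)(\delta+\Gamma_\tau)$ for every $\tau\in D$. The first two terms are therefore at most $C\sqrt{c_1}(\delta+\Gamma_\tau)/J$. For small $c_1$, this proves (3).

A root contains fewer than $2m$ intervals, so (3) and (4) hold for all of them with probability at least $1-m^{-2}$. By (4), $\Gamma(\hat x)\le\delta$ and $|\hat\Psi(\hat x)-\Psi^*|\le\delta/2$. The shortest intervals have length at most $\delta$. By Lemma 3.1, every answer then has accuracy $O(\delta/m)$, which is at most $\epsilon$.

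*Cost.* Resampling preserves expectations, so each weight has mean one. After Step 4, every positive weight is at least $\Omega_k$. Hence at most $m/\Omega_k$ scenarios are stored in expectation. The model of a non-root interval of length $k$ thus contains at most $m/\Omega_{2k}+2k$ scenarios in expectation. Summing over one root gives
$$m+\sum_k\frac Kk\Big(\frac m{\Omega_{2k}}+2k\Big)=O\Big(mJ+\frac{m^2J^3u}{\delta^2}\Big)=O(m\log m+n\epsilon^{-2}\log^4m).$$
The subgradients of all models are bounded by $\mathrm{poly}(m)$. Steps 1–4 therefore take $\mathrm{poly}(n,\log m)$ operations per scenario. ∎

**Remark 3.3.** Suppose that $\mu_\tau^\top w\ge R_0$ is required for a fixed $R_0$, and that on every day some asset has mean return at least $R_0+s$ for a fixed $s>0$. Add $2(1+\gamma)Bs^{-1}m(R_0-\mu_\tau^\top w)_+$ to $\phi_\tau$. Mixing a portfolio with the best asset restores feasibility and raises $mV_\tau$ by no more than this penalty. The new $\phi_\tau$ is convex and changes by at most $C$ per day. The proofs of Lemma 3.1 and Theorems 3.2 and 4.2 therefore still apply.

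**Remark 3.4.** For $\gamma=0$, the proof of Theorem 3.2 is unchanged if $-\xi_i^\top w$ is replaced by a convex function $g_i(w)$ with bounded values and subgradients, each computable in time $\mathrm{poly}(n)$. Taking $l(x)=x$ gives the same bound for rolling nonsmooth convex empirical risk minimization over $\mathcal W$.

## 4 High Accuracy for Two Classes of Loss Functions

Theorem 3.2 gives no saving once $\epsilon\le1/m$. In this section, we replace sampling by deterministic aggregation, which reaches higher accuracy under further assumptions.

### 4.1 Polynomial Summaries

We now use all intervals, down to length one. The loss is differentiable, weights are zero or one, and $P_D$ is a polynomial of fixed degree $p$. To *fold* scenario $i$ means to set $\omega_i=0$ and add a polynomial substitute for $f_i$ to $P_D$.

> **Algorithm 2: Folding**
>
> **Input:** $\delta\in(0,1]$.
>
> On each day $\tau_0$, process the intervals $D$ that start on that day, longest first.
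>
> 1. Using the inherited summary, compute a point $\bar x$ with $\Gamma_{\tau_0}(\bar x)\le3\delta$ and an estimate of $\Psi^*_{\tau_0}$, by Lemma 2.1(b).
> 2. Choose a region $\mathcal E_D$, given by one convex quadratic inequality, and fold some of the stored scenarios.
>
> Report the latest portfolio, and the latest estimate divided by $m$.

**Lemma 4.1.** Let $M\ge1$. Suppose that, given such a point $\bar x$, Step 2 takes $\mathrm{poly}(n)$ operations per stored scenario and ensures the following for an interval $D$ of length $k$.

(i) $\mathcal E_D$ contains $\{\Gamma_\tau\le\delta\}$ for every $\tau\in D$.

(ii) On $\mathcal E_D\cap\mathcal X$, each new substitute matches the value and partial derivatives of $f_i$ within $c\delta/m$, for a small enough $c$.

(iii) At most $Mk$ scenarios remain stored.

Then Algorithm 2 has accuracy $3\delta/m$ and cost per day $M\,\mathrm{poly}(n,\log(m/\delta))$.

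*Proof.* We supply the oracle of Lemma 2.1(b) for $\Psi_{\tau_0}$. If a query $x$ lies outside the region of an ancestor, (i) gives a separating hyperplane. Otherwise, by (ii), the tangents of $\hat F$ and $F_{\tau_0}$ at $x$ differ by at most $\delta/\kappa$ on $\mathcal X$. Return a tangent of $\phi_{\tau_0}$ at $x$, plus $\kappa$ times the tangent of $\hat F$ if $\hat F(x)>0$. This is a valid answer because $F_{\tau_0}$ is convex. Convexity of $\hat F$ is not needed.

An interval of length $k$ handles $O(Mk)$ explicit scenarios, one polynomial with $\mathrm{poly}(n)$ coefficients, and $O(\log m)$ regions. Summing over the $O(\log m)$ levels gives the cost. ∎

### 4.2 Analytic Loss Functions

**Theorem 4.2.** Suppose Assumptions 1 and 2 hold and $l$ is real analytic on $\mathbb R$. For all fixed $a,\zeta>0$, a deterministic online algorithm attains accuracy $m^{-a}$ at cost $m^\zeta\,\mathrm{poly}(n,\log m)$ per day.

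*Proof.* If $l$ is affine, it suffices to maintain $\mu_\tau$. Otherwise, $l''$ has finitely many zeros in the compact range of possible arguments, each of finite order. Hence there is $q\ge2$ such that $l''\ge c|y-z|^{q-2}$ on at least half of the middle half of any segment $[y,z]$ in that range. Therefore
$$l(y)+l(z)-2l\Big(\frac{y+z}2\Big)=\int_y^zl''(s)\min\{s-y,z-s\}\,ds\ge c|y-z|^q.\tag{6}$$
Set
$$\delta=\tfrac13\min\{1,m^{1-a}\},\qquad r=m^{-\zeta/q},\qquad p=\lceil q(a+2)/\zeta\rceil,\qquad M=C\big(2\sqrt{n+1}/r\big)^q.$$
We may assume that $m$ exceeds any given constant, since shorter windows can be solved from scratch.

Let $N$ scenarios be stored before Step 2. If $N\le Mk$, fold nothing and let $\mathcal E_D$ be the whole space. Otherwise, put $\bar\xi_i=(\xi_i,1)$ and $H=\sum_i\bar\xi_i\bar\xi_i^\top$, summing over the stored scenarios, and take
$$\mathcal E_D=\Big\{x:(x-\bar x)^\top H(x-\bar x)\le\frac{r^2N}{4(n+1)}\Big\}.$$
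With $H^\dagger$ denoting the pseudoinverse, fold every $i$ with $\bar\xi_i^\top H^\dagger\bar\xi_i\le4(n+1)/N$. Its substitute is the Taylor polynomial of $f_i$ of degree $p$ at $\bar x$. We check the conditions of Lemma 4.1.

For (i), suppose $\Gamma_\tau(x)\le\delta$ with $\tau\in D$. Lemma 3.1(b), Lemma 3.1(c) and (6) give $\sum_i|\bar\xi_i^\top(x-\bar x)|^q\le Ck$. By Hölder's inequality,
$$(x-\bar x)^\top H(x-\bar x)\le N(Ck/N)^{2/q}\le N(C/M)^{2/q}.$$
Thus $x\in\mathcal E_D$ when the constant in $M$ is large enough.

For (ii), the Cauchy–Schwarz inequality gives $|\bar\xi_i^\top(x-\bar x)|\le r$ on $\mathcal E_D$ for every folded $i$. The Taylor errors are therefore at most $Cr^p\le Cm^{-a-2}\le c\delta/m$.

For (iii), the numbers $\bar\xi_i^\top H^\dagger\bar\xi_i$ sum to at most $n+1$, so at most $N/4$ scenarios remain. At a root, $N\le2k$. Elsewhere, $N\le2Mk+k$ by induction. In both cases $N/4\le Mk$. ∎

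### 4.3 Piecewise Polynomial Loss Functions

Call a window *$\rho$-diffuse*, for $\rho\ge1$, if every slab $\{\xi:|v^\top\xi-s|\le r\}$ with $\|v\|=1$ and $r\ge1/m$ contains at most $\rho rm$ of its returns.

**Theorem 4.3.** Suppose Assumptions 1 and 2 hold with $l(x)=x_+^\eta/\eta$ for a fixed integer $\eta\ge2$. Given $\rho$, a deterministic online algorithm attains any accuracy $\epsilon\in(0,1]$ at cost $\rho^3\,\mathrm{poly}(n,\log(m/\epsilon))$ per day, on every root interval whose windows are $\rho$-diffuse.

*Proof.* We may assume $m\ge C\rho$, since otherwise we can solve from scratch.

We first prove quadratic growth. At $x_\tau$, the losses are bounded and have mean $\lambda$. Hence at least $c_0m$ of their arguments are at least $z_0/2$, for a constant $c_0>0$. For such an argument $z$, the identity in (6) gives the lower bound $c(y-z)^2$ for every possible argument $y$. Indeed, $l''\ge c$ on a fixed fraction of the segment adjacent to $z$.

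Write $h=x-x_\tau=(h_w,h_t)$. By diffuseness, at least $c_0m/2$ of these scenarios satisfy $|\bar\xi_i^\top h|\ge c_0\|h_w\|/(2\rho)$. Since $|h_t|\le|\bar\xi_i^\top h|+B\sqrt n\|h_w\|$, they also satisfy $\|h\|\le C\rho\sqrt n|\bar\xi_i^\top h|$. Lemma 3.1(c) now gives
$$\Gamma_\tau(x)\ge\frac{m\|x-x_\tau\|^2}{C\rho^2n}.\tag{7}$$

Next we bound the daily movement. With $z_i=-\xi_i^\top w-\mathrm{SR}_\tau(w)$, implicit differentiation gives
$$\nabla\mathrm{SR}_\tau(w)=-\frac{\sum_{i\in I_\tau}l'(z_i)\xi_i}{\sum_{i\in I_\tau}l'(z_i)}.$$
By Lemma 3.1, the denominator is at least $m/\kappa$, and $\mathrm{SR}_\tau(w)$ changes by at most $C/m$ per day. Since $l'$ is Lipschitz on bounded sets, $\|\nabla V_{\tau+1}-\nabla V_\tau\|_\infty\le C/m$. Using (7) and $V_{\tau+1}(w_{\tau+1})\le V_{\tau+1}(w_\tau)$, we get
$$\frac{\|w_{\tau+1}-w_\tau\|^2}{C\rho^2n}\le V_\tau(w_{\tau+1})-V_\tau(w_\tau)\le\frac{C\sqrt n}m\|w_{\tau+1}-w_\tau\|.$$
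As $\mathrm{SR}_\tau$ is $B\sqrt n$-Lipschitz, it follows that $\|x_{\tau+1}-x_\tau\|\le C\rho^2n^2/m$.

Run Algorithm 2 with $\delta=\frac13\min\{1/m,\epsilon m\}$. Let $\mathcal E_D$ be the ball of radius $R=C\rho^2n^2k/m$ about $\bar x=(\bar w,\bar t)$. Condition (i) follows from (7) and the movement bound. Fold every scenario whose argument does not change sign on this ball. There, $f_i$ equals a polynomial of degree at most $\eta$, so (ii) holds without error. Each remaining scenario satisfies $|\xi_i^\top\bar w+\bar t|\le C\sqrt nR$, and $\|\bar w\|\ge n^{-1/2}$. By diffuseness, at most $C\rho nRm=C\rho^3n^3k$ scenarios remain. This is (iii). ∎

Diffuseness requires neither stationarity nor independence.

**Proposition 4.4.** Suppose Assumption 2 holds and, conditionally on the past, $v^\top\xi_i$ has density at most $\rho_0$ for every unit vector $v$ and every $i$. Then each window is $\rho$-diffuse with probability at least $1-m^{-3}$, where $\rho=C(\rho_0+n\log(mn))$.

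*Proof.* A slab of half-width $r\ge1/m$ is covered by at most $2rm$ slabs of half-width $1/m$. Discretizing $(v,s)$ gives a fixed family of $(Cmn)^{n+1}$ slabs of half-width $2/m$, one of which contains the part of any such thin slab inside $[-B,B]^n$. The number of returns in a fixed slab is dominated by a binomial variable of mean at most $4\rho_0$. By the Chernoff bound, it exceeds $\rho/2$ with probability at most $2^{-\rho/2}$. A union bound completes the proof. ∎

## 5 Lower Bounds

In this section, we show when these upper bounds cannot be improved. For $a>0$, let $e(a)$ be the infimum of the $e\ge0$ for which accuracy $m^{-a}$ is attainable at cost $m^e\,\mathrm{poly}(n)$ per day, with each answer correct with probability at least $2/3$. Theorem 3.2 gives
$$e(a)\le\min\{1,(2a-1)_+\}.\tag{8}$$

Both reductions fix the return sequence in advance, so they also apply to offline algorithms. Both decide each vector of $\mathcal B$ from a single answer. By taking majorities over $O(\log N)$ independent runs, we may treat all answers as correct.

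On the simplex, every affine function with values in $[-B,B]$ has the form $-\xi^\top w$ for an admissible return $\xi$. We describe scenarios by these functions. We take $B>|z_0|+1$, so that Lemma 3.1 applies near $t=0$.

### 5.1 Loss Functions with an Affine Piece

**Assumption 3.** There are $z^*\in\mathbb R$, $\varsigma\in\{-1,1\}$, $h_0>0$, $\eta\ge1$ and an affine function $A$ such that
$$c\,x_+^\eta\le l(z^*+\varsigma x)-A(x)\le C\,x_+^\eta\qquad(|x|\le h_0).$$

This holds for $x_+^\eta/\eta$ and for every nonaffine piecewise linear loss, including those that define expectiles.

**Theorem 5.1.** Suppose Assumptions 1–3 and the OV hypothesis hold, and $B$ is large enough in terms of $l$ and $\lambda$. Then equality holds in (8) for every $a>0$ and $\gamma\ge0$. The lower bound applies even to algorithms that report only a portfolio.

Each window must test one vector of $\mathcal B$, although it also contains scenarios meant for many other tests. We encode a counter in the portfolio. Arriving scenarios bound the counter from below, and scenarios that have not yet expired bound it from above.

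*Proof.* Let $\epsilon=m^{-a}$ and fix a large integer $b$. We may assume $0\notin\mathcal A$ and, after repeating vectors, $N=b^L$. Index $\mathcal B=\{y^\sigma\}$ by the strings $\sigma\in[b]^L$ in lexicographic order.

*Inequalities.* There are $n=bL+d+1$ assets. Denote the coordinates of $(L+d)w$ by $u_{j,r}$ for $j\in[L]$ and $r\in[b]$, by $y_1,\dots,y_d$, and by one unused coordinate. Put
$$E_j^\sigma=\sum_{i\le j}(1-u_{i,\sigma_i}),\qquad Y^\sigma=\sum_{i:\,y_i^\sigma=0}y_i.$$
For $j\in[L]$, $\sigma\in[b]^L$ and $v\in\mathcal A$, consider
$$
\begin{aligned}
&(\mathrm S)\quad 1\le\textstyle\sum_ru_{j,r},\\
&(\mathrm L_\sigma)\quad \textstyle\sum_{r<\sigma_j}u_{j,r}\le E_{j-1}^\sigma, &&(\mathrm U_\sigma)\quad \textstyle\sum_{r>\sigma_j}u_{j,r}\le E_{j-1}^\sigma,\\
&(\mathrm Y_\sigma)\quad Y^\sigma\le dE_L^\sigma, &&(\mathrm A_v)\quad 1\le v^\top y.
\end{aligned}
$$
Write each inequality as $\chi(w)\le0$, where $\chi$ is its left side minus its right side. Then $|\chi|\le2d(L+d)$ on $\mathcal W$.

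For $y\in\{0,1\}^d$, let $w(\sigma,y)$ be the portfolio with these $y$-coordinates and with $u_{j,r}=\mathbf 1_{\{r=\sigma_j\}}$. At this portfolio, $E_j^{\sigma'}$ counts the positions up to $j$ where $\sigma$ and $\sigma'$ differ. The portfolio therefore satisfies $(\mathrm S)$, all $(\mathrm L_{\sigma'})$ with $\sigma'\le\sigma$, all $(\mathrm U_{\sigma'})$ with $\sigma'\ge\sigma$, and all $(\mathrm Y_{\sigma'})$ with $\sigma'\ne\sigma$.

Conversely, suppose a portfolio violates each inequality in $(\mathrm S)$, $(\mathrm L_\sigma)$, $(\mathrm U_\sigma)$ and $(\mathrm Y_\sigma)$ by at most $\vartheta=1/(3^{L+1}d)$. Then $1-u_{j,\sigma_j}\le2E_{j-1}^\sigma+3\vartheta$, so $E_j^\sigma\le3E_{j-1}^\sigma+3\vartheta$. It follows that
$$E_L^\sigma\le\tfrac32(3^L-1)\vartheta,\qquad Y^\sigma\le\tfrac12.\tag{9}$$

*Scenarios.* Put $H=4d(L+d)/h_0$. Represent one copy of $\chi\le0$ by the pair of scenarios
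$$z^*+\varsigma\chi/H,\qquad z^*-\varsigma(\chi/H+h_0/2).$$
At $t=0$, their total loss is $2A(-h_0/4)$ plus a term between $c(\chi_+/H)^\eta$ and $C(\chi_+/H)^\eta$. Their total return does not depend on $w$.

Since $\lambda$ is interior to the range of $l$, there are an integer $\Pi>2$ and a constant $z^\sharp$ with
$$(\Pi-2)l(z^\sharp)+2A(-h_0/4)=\Pi\lambda.$$
Consider a window made of $m/\Pi$ pairs, with all other scenarios equal to $z^\sharp$. Its mean return does not depend on $w$. Let $\Sigma(w)=\sum_\chi\chi(w)_+^\eta$, summed over its pairs. Lemma 3.1(a) at $t=0$ gives
$$c\,\Sigma(w)\le mH^\eta\,\mathrm{SR}(w)\le C\,\Sigma(w).\tag{10}$$

Use $K_2$ copies of each $(\mathrm A_v)$ and $K_1$ copies of every other inequality, where
$$K_1=\lceil C\epsilon m(H/\vartheta)^\eta\rceil,\qquad K_2=\lceil C(2d)^\eta\rceil K_1$$
with large enough constants.

The oldest entries of the first window are the groups $(\mathrm U_\sigma)$, in increasing order of $\sigma$. They are followed by $(\mathrm S)$, all $(\mathrm Y_\sigma)$, all $(\mathrm A_v)$, the group $(\mathrm L_\sigma)$ of the first string, and the scenarios $z^\sharp$. We pad with pairs for $\chi=0$. The groups $(\mathrm L_\sigma)$ of the remaining strings then arrive in increasing order. Each displaces exactly one group $(\mathrm U_{\sigma'})$.

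Once $(\mathrm L_\sigma)$ has arrived, the window contains $(\mathrm L_{\sigma'})$ exactly for $\sigma'\le\sigma$, and $(\mathrm U_{\sigma'})$ exactly for $\sigma'\ge\sigma$. Let $w$ be the portfolio reported on that day.

*Reading the answer.* Suppose no $v\in\mathcal A$ is orthogonal to $y^\sigma$. Then $w(\sigma,y^\sigma)$ satisfies every inequality in the window. By (10), $\Sigma(w)\le C\epsilon mH^\eta\le K_1\vartheta^\eta$. All violations are at most $\vartheta$, so $Y^\sigma\le1/2$ by (9).

Suppose instead that some $v$ is orthogonal to $y^\sigma$. The portfolio $w(\sigma,\mathbf 1)$ violates only $(\mathrm Y_\sigma)$, and by at most $d$. By (10),
$$\Sigma(w)\le C(K_1d^\eta+\epsilon mH^\eta)<K_22^{-\eta}.$$
Hence $w$ violates $(\mathrm A_v)$ by less than $1/2$, and $Y^\sigma\ge v^\top y>1/2$. The reported portfolio thus distinguishes the two cases.

*Size.* The first window needs at most $5NLK_2$ pairs. With $a'=\min\{a,1\}$, we have $K_2\le m^{1-a'}3^{\eta L}\mathrm{poly}(d,L)$. The pairs therefore fit for a multiple $m$ of $\Pi$ with
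$$m\le N^{(1+\eta\log_b3)/a'}\,\mathrm{poly}(d,\log N).$$
All tests take place within $m$ days. A cost of $m^e\,\mathrm{poly}(n)$ per day would solve OV in time
$$N^{(1+e)(1+\eta\log_b3)/a'}\,\mathrm{poly}(d,\log N).$$
If $0\le e<2a'-1$, this exponent is below $2$ for large $b$, contradicting the hypothesis. ∎

### 5.2 Loss Functions with a Breakpoint

Call $l$ *piecewise analytic* if a locally finite set divides $\mathbb R$ into closed intervals, on each of which $l$ agrees with a function analytic in a neighborhood of that interval.

**Theorem 5.2.** Suppose Assumptions 1 and 2 and the OV hypothesis hold, and $l$ is piecewise analytic but not analytic. If $B$ and $a$ are large enough in terms of $l$, $\lambda$ and $\gamma$, then $e(a)=1$.

*Proof.* If $l$ has an affine piece, Assumption 3 holds at a finite endpoint of a maximal such piece, and Theorem 5.1 applies. Otherwise, choose distinct points $z_1,z_2$ inside an interval where $l$ is analytic and $l''>0$.

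Let $z^*$ be a point where $l$ is not analytic, and let $l_-$ be the analytic continuation of the piece to its left. For some integer $p\ge1$ and all small $x>0$, the difference $(l-l_-)(z^*+x)$ has constant sign and absolute value at least $cx^p$.

Let $\mathcal B=\{y^1,\dots,y^N\}$. Use $d+1$ assets and put $y=d(w_1,\dots,w_d)$. Take $m=C(N+d)$, $h=m^{-C_2}$ and $\epsilon=h^{2p+1}$, where $C_2$ is much larger than the exponents $C$ below. The first window contains the following scenarios:

- $N$ pairs $(z_1,z_2)$, which are its oldest entries;
- $z_1+hy_i$ and $z_1-hy_i$ for each $i\in[d]$;
- $z^*+o_v$ for each $v\in\mathcal A$, where $o_v=h^2(\frac12-v^\top y)$;
- one scenario $z_1-\sum_vo_v$;
- copies of a constant $z^\sharp$.

We choose $z^\sharp$ by bisection so that, with $t$ and all offsets set to zero, the total loss is within $h^3$ of $m\lambda$. This is possible with $|z^\sharp-z_0|\le1$ when the constant in $m$ is large. At stage $j$, one old pair expires and a pair $(z_1+s_j,z_2-s_j)$ arrives, where $s_j$ is affine in $y$. After each stage, the mean return does not depend on $w$.

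Let $\tilde F$ be $F$ with $l_-$ in place of $l$ for the scenarios $z^*+o_v$. In the Taylor expansion of $\tilde F(w,0)$, the scenarios $z_1\pm hy_i$ contribute $l''(z_1)h^2\|y\|^2$. The $j$th new pair contributes $(l'(z_1)-l'(z_2))s_j$, and this coefficient is nonzero. We can therefore choose the $s_j$ successively, with $|s_j|\le m^Ch^2$, so that after stage $j$,
$$\tilde F(w,0)=l''(z_1)h^2\|y-y^j\|^2+O(m^Ch^3).\tag{11}$$

For $|t|\le h^2$, the reduction can evaluate $\tilde F(w,t)$ within $m^C\epsilon$ in time $\mathrm{poly}(d)$. It evaluates the common term for $z^\sharp$ directly. For all other scenarios, it maintains the sum of their Taylor polynomials of degree $2p$ about $z_1$, $z_2$ or $z^*$.

Given the answer $(w,\hat V)$ after stage $j$, put $t=\hat V+\gamma\mu^\top w$. Then $|t-\mathrm{SR}(w)|\le2\epsilon$, so $|F(w,t)|\le Cm\epsilon$. Test whether
$$\|y-y^j\|_1\le\tfrac14,\qquad|t|\le h^2/8,\qquad|\tilde F(w,t)|\le h^{2p+1/2}.\tag{12}$$

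Suppose no $v$ is orthogonal to $y^j$. Wherever the first two conditions hold, all arguments $z^*+o_v-t$ lie to the left of $z^*$, so $F=\tilde F$. By (11) and convexity, $F(\cdot,0)\ge ch^2/d$ outside the ball $\|y-y^j\|_1\le1/4$, and $|\min F(\cdot,0)|\le m^Ch^3$. Lemma 3.1(a) then shows that both $|\mathrm{SR}(w)|$ and $|F(w,0)|$ are at most $m^Ch^3$. The first two conditions in (12) follow, and so does the third.

Suppose some $v$ is orthogonal to $y^j$ and the first two conditions hold. Then $o_v-t\ge h^2/8$. All nonzero terms of $F-\tilde F$ have the same sign, so $|\tilde F(w,t)|\ge ch^{2p}-Cm\epsilon$. The third condition fails.

In both cases, the margin in the third condition exceeds the evaluation error. Thus (12) decides OV, and a cost of $m^e\,\mathrm{poly}(n)$ per day with $e<1$ contradicts the hypothesis. ∎

Combining Theorems 4.2 and 5.2 gives the classification.

**Corollary 5.3.** Suppose Assumptions 1 and 2 and the OV hypothesis hold, $l$ is piecewise analytic, and $B$ is large enough. Then $e(a)=0$ for every $a>0$ if and only if $l$ is analytic.

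## 6 Conclusion

For bounded returns and any convex loss, a long-only UBSR portfolio can be kept within $m^{-1/2}$ of optimal at an amortized cost polynomial in $n$ and $\log m$. At higher accuracy, the loss function matters. The exponential loss has $e(a)=0$ for all $a$. Under the OV hypothesis and for a large enough return bound, the losses $x_+^\eta/\eta$ have $e(a)=\min\{1,(2a-1)_+\}$. Diffuse returns remove this obstruction for integer $\eta\ge2$.

We have not optimized the polynomial factors in $n$, so the savings concern windows much longer than the number of assets. We report no numerical experiments. The optimal dependence on $n$ remains open, as do the intermediate values of $e(a)$ for strictly convex losses with a breakpoint.

## References

Artzner, P., Delbaen, F., Eber, J.-M., & Heath, D. (1999). Coherent measures of risk. *Mathematical Finance, 9*.

Backurs, A., Indyk, P., & Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*.

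Bhattacharya, S., Kiss, P., & Saranurak, T. (2023). Dynamic algorithms for packing-covering LPs via multiplicative weight updates. *SODA*.

Braverman, V., Drineas, P., Musco, C., Musco, C., Upadhyay, J., Woodruff, D. P., & Zhou, S. (2020). Near optimal linear algebra in the online and sliding window models. *FOCS*.

Dobkin, D., & Suri, S. (1991). Maintenance of geometric extrema. *Journal of the ACM, 38*.

Dunkel, J., & Weber, S. (2010). Stochastic root finding and efficient estimation of convex risk measures. *Operations Research, 58*.

Eppstein, D. (1994). Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms, 17*.

Föllmer, H., & Schied, A. (2002). Convex measures of risk and trading constraints. *Finance and Stochastics, 6*.

Gupte, S., Prashanth, L. A., & Bhat, S. P. (2024). Optimization of utility-based shortfall risk: A non-asymptotic viewpoint. *IEEE Conference on Decision and Control*.

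Hegde, V., Menon, A. S., Prashanth, L. A., & Jagannathan, K. (2024). Online estimation and optimization of utility-based shortfall risk. *Mathematics of Operations Research*.

Hu, Z., & Zhang, D. (2018). Utility-based shortfall risk: Efficient computations via Monte Carlo. *Naval Research Logistics, 65*.

Huggins, J. H., Adams, R. P., & Broderick, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Jiang, S., Peng, B., & Weinstein, O. (2023). The complexity of dynamic least-squares regression. *FOCS*.

Johnson, R., & Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Mavrothalassitis, I., Skoulakis, S., Dadi, L. T., & Cevher, V. (2024). Efficient continual finite-sum minimization. *ICLR*.

Nemirovski, A., Onn, S., & Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research, 35*.

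Portnoy, S., & Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators. *Statistical Science, 12*.

Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk, 2*.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science, 348*.

Xiao, R., Li, Z., & Jiang, R. (2025). An alternating direction method of multipliers for utility-based shortfall risk portfolio optimization. arXiv:2510.19614.

Zhou, D., Xu, P., & Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
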